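# Kernel Regression Utilizing an External Distribution as a Constraint: Variance Reduction and Minimax Rates with One Unmeasured Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Shao constrained the kernel regression of $Y$ on $U=(X,Z)$ by an external sample of $(Y,X)$. Their constraints change the asymptotic bias, but not the variance or the rate. We improve both when $Z$ is scalar, the error is independent of $U$, and the external sample is large enough. The error distribution may be unknown, provided that its characteristic function $\phi$ is nonzero almost everywhere. For a smooth regression function $\mu$ with $\partial_z\mu\ne0$ almost everywhere, we obtain a normal limit, in measure over the evaluation point, with strictly smaller integrated variance. Suppose further that $\partial_z\mu$ is bounded below by a positive constant, that $\mu$ and the positive design density have $s\ge2$ bounded derivatives, and that $|\phi(t)|\gtrsim(1+|t|)^{-\nu}$ with $\nu>3/2$. With $n$ internal observations, $m$ external observations and $q=\dim X$, the minimax mean integrated squared error on an interior cube then has order

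$$n^{-2s/(2s+q)}+\min\{n^{-2s/(2s+q+1)},\ m^{-2s/(2s+q+2\nu-1)}\}.$$

No gain in the minimax rate is possible if $Z$ is multivariate, if monotonicity is dropped, or if independence is dropped.

## 1 Introduction

A study that measures a new or costly covariate is usually small, while registries and earlier studies may record the response and the routine covariates on a great many subjects. We call these the internal and the external dataset. For parametric regression, and for functionals estimable at the root-$n$ rate, it is well understood how the second dataset reduces the variance of estimates from the first; see [5] and [3]. Much less is known when the target is a regression function.

We consider $\mu(u)=E(Y\mid U=u)$, where $U=(X,Z)$ has dimension $p$ and $X$ has dimension $q$. The internal dataset has $n$ observations of $(Y,U)$, and the external dataset has $m$ observations of $(Y,X)$. Dai and Shao [7] forced the fitted values of a kernel regression to reproduce finitely many moments $E\{Yg(X)\}$. By their main results (Theorems 2.1 and 3.1), the resulting estimator is asymptotically normal. External information enters only its bias, so the variance and the rate do not improve however large $m$ is. Their Theorem 2.2 gives an advantage over ordinary kernel regression when two bandwidth constants are near zero.

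We constrain the entire conditional distribution of $\mu(U)$ given $X$. We take $Z$ to be scalar and the error to be independent of $U$, as in the simulations of [7]. Under the smoothness and sample size conditions stated below, this has three consequences.

1. The asymptotic variance decreases, by an amount determined by the level sets of $\mu(x,\cdot)$. The asymptotic mean integrated squared error (AMISE) is strictly below those of the standard and the constrained kernel estimators, for every value of the bandwidth constants and every $g$.
2. If $\mu$ is increasing in $z$ with slope bounded away from zero, the rate improves. For errors whose characteristic function decays at most polynomially, we find the minimax rate for all $n$ and $m$. For large $m$ it is the rate of a regression on $X$ alone, and not knowing the error distribution costs nothing.
3. The gain in rate is lost if any one of scalar $Z$, monotonicity and independence is removed.

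The closest earlier method is that of Carpentier and Schlüter [4]. They estimate a monotone function from unpaired samples by deconvolution followed by quantile matching, and their theory assumes a known error distribution and discrete conditioning variables. Rates for unpaired monotone regression were developed in [14] and [2]. Paired and unpaired samples are combined in [1], for a linear model. Minimax regression with predictors missing at random is studied in [9]. In [18], two fully observed regression samples related by a known linear operator give rates faster than either sample alone. None of these works gives the limit or the rate obtained here.

Several of our tools are borrowed. Kernel deconvolution is classical [10]. We invert a distribution function by the rearrangement of [8] and [6], and weights like those in (6) appear in the derivative of rearrangement found in [6]. The correction in (2) is a one-step estimator with sample splitting [15]. The use of an unknown convolution factor shared by several channels is familiar from blind identification [19]; see [11] for another route to deconvolution with unknown noise. Here that idea becomes a one-dimensional projection at each frequency, so we never divide by an estimated characteristic function.

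Our results require more structure than those of [7] and, in general, a larger external sample. With an unknown error distribution, the limit theorem holds in measure over $u$. We prove it at each fixed regular $u$ only for a known error density. We prove optimality of rates, not of constants.

Section 2 gives the estimator and its limit distribution, and Section 3 gives the minimax theory. The proofs are in the Appendix and rely on the lemmas in Section 5.

## 2 The Use of the External Distribution

### 2.1 Methodology

Let $(Y_i,U_i)$, $i=1,\dots,n$, and $(Y_{n+j},X_{n+j})$, $j=1,\dots,m$, be independent random samples from one population. We take $U\in[0,1]^p$ with density $f_U$, and $p=q+1\ge2$. Write $\epsilon=Y-\mu(U)$ and $\phi(t)=Ee^{\mathrm it\epsilon}$. Fix an integer $s\ge2$ and a bound $L\ge1$ on $|\mu|$, and put $M=L+1$. With $\kappa_b(u)=b^{-p}\kappa(u/b)$, the standard kernel estimator is

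$$\hat\mu_K(u)=\sum_{i=1}^nY_i\kappa_b(u-U_i)\Big/\sum_{i=1}^n\kappa_b(u-U_i),$$

where $0/0=0$. Define

$$F(x,z)=\int_0^zf_U(x,z')\,dz',\qquad G(x,v)=\int_0^11\{\mu(x,z')\le v\}f_U(x,z')\,dz'.$$

The number $G(x,\mu(u))$ is the rank of $u=(x,z)$ among the points with the same $x$. It depends on $\mu$ only through the ordering of those points. We estimate $G$ with the help of the external data, estimate the rank from $\hat\mu_K$, and invert.

Let $\omega$ be a bounded kernel on the unit ball of $\mathbb R^q$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $\omega_h(x)=h^{-q}\omega(x/h)$ and

$$\Phi(t,x)=E\{\omega_h(x-X)e^{\mathrm it\mu(U)}\},\qquad \hat\Psi(t,x)=\frac1m\sum_{j=1}^m\omega_h(x-X_{n+j})e^{\mathrm itY_{n+j}}.$$

If $\epsilon$ is independent of $U$, then

$$E\hat\Psi(t,x)=\phi(t)\Phi(t,x).\tag{1}$$

The unknown factor $\phi(t)$ does not involve $x$. Thus, when $\phi(t)\neq0$, the external data determine the function $\Phi(t,\cdot)$ up to one complex number. This is our constraint.

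In the first step, we compute the pilot estimator $\tilde\mu$ of Lemma 5.1 from half of the internal sample. With $I$ indexing the other half, let

$$\tilde\Phi(t,x)=\frac1{|I|}\sum_{i\in I}\omega_h(x-X_i)e^{\mathrm it\tilde\mu(U_i)}\big[1+\mathrm it\{Y_i-\tilde\mu(U_i)\}\big].\tag{2}$$

For each $t$, we minimize the $L^2(\mathbb R^q)$ distance to $\tilde\Phi(t,\cdot)$ over the complex multiples of $\hat\Psi(t,\cdot)$. The solution is

$$\hat\Phi(t,x)=\hat\Psi(t,x)\,\frac{\int\tilde\Phi(t,x')\overline{\hat\Psi(t,x')}\,dx'}{\int|\hat\Psi(t,x')|^2\,dx'}.\tag{3}$$

Let $k$ be a smooth even function with $0\le k\le1$, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. We estimate $G$ by $\hat G=\mathcal I\hat\Phi$, where

$$(\mathcal I\Xi)(x,v)=\mathrm{Re}\int_{-M-1}^{-M}\int_w^v\Big\{\frac1{2\pi}\int e^{-\mathrm ity}k(ht)\Xi(t,x)\,dt\Big\}dy\,dw.\tag{4}$$

In the second step, we form the estimated inverse and the estimated rank,

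$$\hat Q(x,\tau)=-M+\int_{-M}^M1\{\hat G(x,v)<\tau\}\,dv,\qquad \hat\tau(u)=\frac1n\sum_{i=1}^n\omega_h(x-X_i)1\{\hat\mu_K(x,Z_i)\le\hat\mu_K(u)\}.$$

The law-constrained estimator is

$$\hat\mu_{LC}(u)=\hat Q(x,\hat\tau(u)).\tag{5}$$

### 2.2 Asymptotic Theory

Call $u=(x,z)\in(0,1)^p$ *regular* if $\partial_z\mu(x,\cdot)\ne0$ almost everywhere, and every root $z'\in[0,1]$ of $\mu(x,z')=\mu(u)$ lies in $(0,1)$ and satisfies $\partial_z\mu(x,z')\ne0$. There are then finitely many roots $z_1=z,z_2,\dots,z_J$. Put $u_j=(x,z_j)$ and

$$\pi(u)=\frac{f_U(u)/|\partial_z\mu(u)|}{\sum_{j=1}^Jf_U(u_j)/|\partial_z\mu(u_j)|}\in(0,1].\tag{6}$$

The bias function and the variance of $\hat\mu_K$ are

$$A(u)=\int\kappa(w)\big\{\tfrac12w^\top\nabla^2\mu(u)w+\nabla\mu(u)^\top ww^\top\nabla\log f_U(u)\big\}dw,\qquad V_K(u)=\frac{\sigma^2\int\kappa^2}{f_U(u)},$$

where $\sigma^2=E\epsilon^2$. The external sample enters through

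$$R_m(h)=\int_{-1/h}^{1/h}\min\Big\{1,\frac1{mh^q|\phi(t)|^2}\Big\}\frac{dt}{1+t^2},\qquad R_m^*(h)=\int_{-1/h}^{1/h}\frac{dt}{mh^q|\phi(t)|^2(1+t^2)}.$$

**Theorem 2.1.** *Assume the following conditions.*

*(B1) On $[0,1]^p$, $\mu$ and $f_U$ have continuous partial derivatives of orders $0,\dots,s$ bounded by $L$, and $f_U\ge1/L$.*

*(B2) The error $\epsilon$ is independent of $U$, and $0<\sigma^2\le L$.*

*(B3) $\partial_z\mu\ne0$ almost everywhere.*

*(B4) The kernel $\kappa$ is a $C^2$ density with mean zero, and its derivatives of orders $0,1,2$ decay faster than any power. Also, $nb^{p+4}\to c\in[0,\infty)$ and $nb^{p+3}\to\infty$.*

*(B5) $h\ge n^{-1/(2s+q)}$ and $nb^p\{h^{2s}+R_m(h)\}\to0$.*

*Then almost every $u$ is regular. Let $\rho_n(u)$ be the Lévy distance between the distribution of $\sqrt{nb^p}\{\hat\mu_{LC}(u)-\mu(u)\}$ and $\mathcal N(B_{LC}(u),V_{LC}(u))$, where*

$$B_{LC}(u)=c^{1/2}\Big\{A(u)-\sum_{j=1}^J\pi(u_j)A(u_j)\Big\},\qquad V_{LC}(u)=\{1-2\pi(u)\}V_K(u)+\sum_{j=1}^J\pi(u_j)^2V_K(u_j).$$

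*(i) As $n\to\infty$, $\int\rho_n(u)f_U(u)\,du\to0$.*

*(ii) Suppose that $\epsilon$ has a known bounded density, $\phi$ has no zeros, and (B5) holds with $R_m^*$ in place of $R_m$. If (3) is replaced by $\hat\Phi=\hat\Psi/\phi$, then $\rho_n(u)\to0$ at every regular $u$.*

Following [7], we compare estimators by $\mathrm{AMISE}=E\{B(U)^2+V(U)\}$, where $B$ and $V$ are the limiting mean and variance under the normalization $\sqrt{nb^p}$. Let $\kappa_\gamma$ be the density of $W+\gamma W'$, for independent $W,W'$ with density $\kappa$. The limit given in [7] for the constrained estimator $\hat\mu_{CK}$, with bandwidth ratio $\gamma>0$, has the form

$$B_{CK}(u)=c^{1/2}\{(1+\gamma^2)A(u)-\xi(x)\},\qquad V_{CK}(u)=\frac{\sigma^2\int\kappa_\gamma^2}{f_U(u)}.\tag{7}$$

The function $\xi$ depends on the constraints chosen.

**Theorem 2.2.** *Under (B1)–(B5),*

$$\mathrm{AMISE}(\hat\mu_{LC})=c\,E\big[A(U)-E\{A(U)\mid X,\mu(U)\}\big]^2+E\big[\{1-\pi(U)\}V_K(U)\big].\tag{8}$$

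*Hence $\mathrm{AMISE}(\hat\mu_{LC})<\mathrm{AMISE}(\hat\mu_K)$ for every $c\ge0$. If $\hat\mu_{LC}$ is computed with the kernel $\kappa_\gamma$, then for every $c\ge0$, $\gamma>0$ and $\xi$ in (7),*

$$\mathrm{AMISE}(\hat\mu_{LC})\le\mathrm{AMISE}(\hat\mu_{CK})-E\{\pi(U)V_{CK}(U)\}<\mathrm{AMISE}(\hat\mu_{CK}).$$

The variance term is the important one. A change in the bias alone does not call for external data, since subtracting $b^2$ times a consistent internal estimator of $A(u)$ already removes the limiting bias.

**Example 2.1.** Let $\mu(x,z)=x^3+(z-1/2)^2$. For $z\neq1/2$ the roots are $z$ and $1-z$, and $\pi(x,z)+\pi(x,1-z)=1$. The integrated variance is therefore halved, for every design density satisfying (B1).

**Example 2.2.** If $\partial_z\mu>0$, then $J=1$ and $B_{LC}=V_{LC}=0$. The estimator converges faster than $(nb^p)^{-1/2}$, and Section 3 studies how fast.

### 2.3 Bandwidth and External Sample Size

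Take $h=n^{-1/(2s+q)}$. Then $nb^ph^{2s}\to0$, because $nb^p=O(n^{4/(4+p)})$. If $\phi\ne0$ almost everywhere, then $R_m(h)\to0$ as $m\to\infty$ for each fixed $h$. Thus (B5) holds for every such error distribution, including the normal and the uniform, when $m$ grows fast enough.

A polynomial sample size suffices if, for some $\nu>1/2$,

$$|\phi(t)|\ge L^{-1}(1+|t|)^{-\nu}\quad\text{for all }t.\tag{9}$$

In that case, for $h\le1$,

$$R_m(h)\le R_m^*(h)\le C/(mh^{q+2\nu-1}).\tag{10}$$

With $h=\max\{n^{-1/(2s+q)},m^{-1/(2s+q+2\nu-1)}\}$, both versions of (B5) hold as soon as $nb^p=o(m^{2s/(2s+q+2\nu-1)})$. For Laplace errors ($\nu=2$) and $s=p=2$, it is enough that $m/n^{4/3}\to\infty$. The condition $n=O(m)$ of [7] is enough when $sp>2(p+2\nu-2)$.

## 3 The Optimal Use of External Data Under Monotonicity

### 3.1 Methodology and Upper Bound

Fix $\eta_0\in(0,1/2)$ and let $\mathbb S=[\eta_0,1-\eta_0]^p$. We use the risk $\mathcal R(\hat\mu)=E\int_{\mathbb S}(\hat\mu-\mu)^2du$. The optimal order without external data is $n^{-2s/(2s+p)}$ [16].

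When $\mu$ is increasing in $z$, the ordering is known and (5) simplifies to

$$\hat\mu_h(u)=\hat Q(x,\hat F(x,z)),\qquad \hat F(x,z)=\frac1n\sum_{i=1}^n\omega_h(x-X_i)1\{Z_i\le z\}.$$

We choose $h$ by validation, as in [12, Chapter 7]. Set aside half of the internal sample. From the remaining data, compute $\hat\mu_h$ for each $h$ in

$$\mathcal H=\{2^jn^{-1/(2s+q)}:j=0,1,\dots\}\cap(0,1].$$

Add the internal estimator $\hat\mu_0=\hat a_0/\max(\hat f_0,1/L)$, truncated to $[-L,L]$. Here $\hat a_0$ and $\hat f_0$ are the usual kernel estimators of $\mu f_U$ and $f_U$, with a bounded, compactly supported kernel of order $s$ and bandwidth $n^{-1/(2s+p)}$. Let $\hat\mu_{CV}$ be the candidate with the smallest sum of squared prediction errors over the held-out points in $\mathbb S$. It uses neither $\phi$ nor $\nu$.

Let $\mathcal P_\nu$ be the class of populations satisfying (B1), (B2), (9) and $\partial_z\mu\ge1/L$, and put

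$$\varrho_{n,m}=n^{-2s/(2s+q)}+\min\{n^{-2s/(2s+p)},\ m^{-2s/(2s+q+2\nu-1)}\}.$$

**Theorem 3.1.** *Assume (B1) and $E(\epsilon^2\mid U)\le L$. The following bounds hold for all $n\ge4$ and $m\geq1$, with $C$ depending only on $s,p,L,\eta_0$ and the kernels.*

*(i) $\mathcal R(\hat\mu_{CV})\le Cn^{-2s/(2s+p)}$.*

*(ii) If (B2) holds and $\partial_z\mu\ge1/L$, then $\mathcal R(\hat\mu_{CV})\le C\min_{h\in\mathcal H}\{h^{2s}+R_m(h)\}$.*

*Consequently, for $\nu>1/2$, $\sup_{\mathcal P_\nu}\mathcal R(\hat\mu_{CV})\le C_\nu\varrho_{n,m}$.*

By part (i), the estimator keeps the usual rate if monotonicity or independence fails.

### 3.2 Lower Bound

Write $\Delta_wf(y)=f(y+w)-f(y)$ and $\underline f(y)=\inf_{|v|\le1}f(y+v)$.

**Theorem 3.2.** *Let $f$ be an absolutely continuous density with mean zero, finite variance and finite Fisher information. Assume, for some $\nu>1/2$ and some integer $d\ge1$, that*

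$$\int\frac{\{\Delta_w^df(y)\}^2}{\underline f(y)}\,dy\le Cw^{2\nu-1},\qquad0<w\le1.\tag{11}$$

*Let $\mathcal P(f)$ consist of the populations with error density $f$ that satisfy (B1), (B2) and $\partial_z\mu\ge1/L$. If $L$ is large enough, there is $c_0>0$ such that, for all $n$ and $m$,*

$$\inf_{\hat\mu}\sup_{\mathcal P(f)}\mathcal R(\hat\mu)\ge c_0\varrho_{n,m}.$$

*For every $\nu>3/2$ and all large enough $L$, some such $\mathcal P(f)$ is contained in $\mathcal P_\nu$. The minimax risk over $\mathcal P_\nu$ is then of exact order $\varrho_{n,m}$.*

The lower bound allows the estimator to use $f$, so knowledge of the error distribution does not change the rate over $\mathcal P_\nu$.

**Example 3.1 (Laplace Errors).** For $f(y)=e^{-|y|}/2$, we have $|\Delta_w^2f(y)|\le Cw$ on $|y|\le2w$ and $|\Delta_w^2f(y)|\le Cw^2e^{-|y|}$ elsewhere. So (9) and (11) hold with $\nu=2$. For $s=p=2$, the minimax risk has order

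$$n^{-2/3}\ \text{ if }m\le n^{4/3},\qquad m^{-1/2}\ \text{ if }n^{4/3}\le m\le n^{8/5},\qquad n^{-4/5}\ \text{ if }m\ge n^{8/5}.$$

By (7), the smallest order for the squared error of $\hat\mu_{CK}$ remains $n^{-2/3}$ in all three ranges.

**Example 3.2 (Normal Errors).** The bound $|\Delta_w^df(y)|\le w^d\sup_{|v|\le d}|f^{(d)}(y+v)|$ gives (11) for every $\nu$. Hence no $m$ that is polynomial in $n$ improves the rate. By Theorem 3.1(ii), a sufficiently large $m$ still gives $n^{-2s/(2s+q)}$.

### 3.3 Without the Structural Conditions

**Theorem 3.3.** *Assume (B1) with $L$ large enough. In each of the following models, the minimax risk is at least $c_0n^{-2s/(2s+p)}$ for every $m$, where $c_0>0$ does not depend on $n$ or $m$.*

*(a) $p\ge q+2$, the derivative of $\mu$ in the first coordinate of $Z$ is at least $1/L$, and $\epsilon$ is Laplace and independent of $U$.*

*(b) $p=q+1$, (B3) holds, and $\epsilon$ is Laplace and independent of $U$.*

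*(c) $p=q+1$, $\partial_z\mu\ge1/L$, and $E(\epsilon^2\mid U)\le L$.*

## 4 Appendix

We write $\bar G=\mathcal I\Phi$, $D=\hat G-\bar G$ and $\delta_n=(\log n/n)^{s/(2s+p)}$. For $a>0$, let

$$\lambda_a(x,\theta)=\mathrm{Leb}\{v\in[-M,M]:|D(x,v)|\ge a|v-\theta|\}.$$

The constant $C$ may change from line to line.

### 4.1 Proof of Theorem 2.1

Put $r_n=(nb^p)^{1/2}$. Conditions (B4) and (B5) give $r_n\to\infty$ and $r_nh^s\to0$.

**Step 1: Level sets.** For almost every $x$, the interval $[0,1]$ is, up to a null set, a countable union of intervals on which $\partial_z\mu(x,\cdot)$ does not vanish. Changing variables on each interval shows that $(X,\mu(U))$ has the Lebesgue density $\sum_jf_U(u_j)/|\partial_z\mu(u_j)|$. It also shows that

$$P\{U=u_j\mid X=x,\ \mu(U)=\mu(u)\}=\pi(u_j).\tag{12}$$

For each $x$, the critical values of $\mu(x,\cdot)$, together with $\mu(x,0)$ and $\mu(x,1)$, form a null set by Sard's theorem. Hence almost every $u$ is regular.

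**Step 2: The rank.** Fix a regular $u$, and put $\theta=\mu(u)$ and $e_j=\hat\mu_K(u_j)-\theta$. Choose disjoint closed intervals $I_j\subset(0,1)$, centered at the $z_j$, on which $\partial_z\mu(x,\cdot)\ne0$. Outside them, $|\mu(x,\cdot)-\theta|$ is bounded away from zero.

By Lemma 5.2(i), with probability tending to one, the function $\hat\mu_K(x,\cdot)-\hat\mu_K(u)$ has the sign of $\mu(x,\cdot)-\theta$ outside the $I_j$, and is strictly monotone with one zero $\hat z_j$ in each $I_j$. The mean value theorem and Lemma 5.2(i)–(ii) give

$$\hat z_j-z_j=(e_1-e_j)/\partial_z\mu(u_j)+o_p(r_n^{-1}).$$

On this event, the set $\{z':\hat\mu_K(x,z')\le\hat\mu_K(u)\}$ is a union of at most $J+1$ intervals. By Lemma 5.2(iii), $\hat\tau(u)$ differs by $O_p(h^s)$ from the integral of $f_U(x,\cdot)$ over this set. Moving an endpoint from $z_j$ to $\hat z_j$ changes that integral by $\mathrm{sign}\{\partial_z\mu(u_j)\}\int_{z_j}^{\hat z_j}f_U(x,z')\,dz'$.

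Let $G'=\partial_vG(x,\theta)=\sum_jf_U(u_j)/|\partial_z\mu(u_j)|$; see the proof of Lemma 5.4. Summing over $j$, we obtain

$$r_n\{\hat\tau(u)-G(x,\theta)\}=G'T_n+o_p(1),\qquad T_n=r_n\Big\{e_1-\sum_j\pi(u_j)e_j\Big\}.\tag{13}$$

By Lemma 5.2(ii), $T_n$ converges in distribution to $\mathcal N(B_{LC}(u),V_{LC}(u))$.

**Step 3: Inversion.** Suppose that, along some sequence of $n$,

$$r_nE\lambda_a(x,\theta+y/r_n)\to0\quad\text{for all rational }y\text{ and rational }a>0.\tag{14}$$

Put $\tau_n(y)=G(x,\theta+y/r_n)$. Then $r_n\{\tau_n(y)-G(x,\theta)\}\to G'y$. By Lemma 5.4 with $\theta'=\theta+y/r_n$, we also have $r_n\{\hat Q(x,\tau_n(y))-\theta\}\to y$ in probability.

Fix a finite rational grid with mesh $\varepsilon$. With probability tending to one, the following holds for every grid point $y$ such that $y\pm2\varepsilon$ are in the grid. If $|T_n-y|\le\varepsilon$, then (13) puts $\hat\tau(u)$ between $\tau_n(y-2\varepsilon)$ and $\tau_n(y+2\varepsilon)$. Since $\hat Q(x,\cdot)$ is nondecreasing, it follows that $|r_n\{\hat\mu_{LC}(u)-\theta\}-y|\le3\varepsilon$.

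As $T_n$ is tight and the grid is arbitrary, $r_n\{\hat\mu_{LC}(u)-\theta\}=T_n+o_p(1)$. Thus $\rho_n(u)\to0$ along the sequence.

**Step 4: Part (i).** We have $r_n^2=O(n^{4/(4+p)})$, $\delta_n^4\le(\log n/n)^{8/(4+p)}$ and $h^{-3}\le n^{3/(3+p)}$. Since $3/(3+p)<4/(4+p)$, it follows that $r_n^2\delta_n^4h^{-3}\to0$. Lemma 5.3, (B5) and (18) now give, for each $y$ and $a$,

$$\iint r_n^2E\lambda_a^2(x,\theta+y/r_n)\,d\theta\,dx\to0.$$

By a diagonal argument, every subsequence has a further subsequence along which (14) holds for Lebesgue almost every $(x,\theta)$. Since $(X,\mu(U))$ has a density, Step 3 shows that $\rho_n(u)\to0$ for almost every $u$ along that further subsequence. Dominated convergence proves (i).

**Step 5: Part (ii).** Here $\hat G(x,v)=m^{-1}\sum_j\omega_h(x-X_{n+j})\varphi_v(Y_{n+j})$, where

$$\varphi_v(y)=\mathrm{Re}\,\frac1{2\pi}\int e^{\mathrm ity}\frac{k(ht)\Lambda_v(t)}{\phi(t)}\,dt,\qquad\Lambda_v(t)=\int_{-M-1}^{-M}\int_w^ve^{-\mathrm ity'}dy'\,dw.$$

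Its mean is $\bar G(x,v)$ by (1). For $|v|\le M$ we have $|\Lambda_v(t)|^2\le C/(1+t^2)$. The joint density of $(Y,X)$ is bounded, so Plancherel's identity yields

$$ED^2(x,v)\le\frac C{mh^q}\int\varphi_v^2\le CR_m^*(h).$$

By Chebyshev's inequality, for every $\theta'$,

$$E\lambda_a(x,\theta')\le\int\min\Big\{1,\frac{CR_m^*(h)}{a^2(v-\theta')^2}\Big\}dv\le Ca^{-1}R_m^*(h)^{1/2}.$$

So (14) holds at every regular point, and Step 3 applies. □

### 4.2 Proof of Theorem 2.2

By (12), the sums in $B_{LC}$ and $V_{LC}$ are the conditional expectations of $A(U)$ and $\pi(U)V_K(U)$ given $(X,\mu(U))$. Taking expectations gives (8). The first comparison follows because $\mathrm{AMISE}(\hat\mu_K)=cEA^2(U)+EV_K(U)$ and $\pi(U)>0$.

The kernel $\kappa_\gamma$ satisfies (B4), and using it replaces $A$ by $(1+\gamma^2)A$ and $V_K$ by $V_{CK}$. The conditional expectation given $(X,\mu(U))$ approximates $(1+\gamma^2)A(U)$ in $L^2$ at least as well as $\xi(X)$ does. This gives the second comparison. □

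### 4.3 Proof of Theorem 3.1

**Step 1: The candidates.** Halving the internal sample changes only constants. On $\mathbb S$, the estimators $\hat a_0$ and $\hat f_0$ have bias and standard deviation $O(n^{-s/(2s+p)})$. Moreover,

$$|\hat\mu_0-\mu|\le L|\hat a_0-\mu f_U|+L^2|\hat f_0-f_U|.$$

Hence $\mathcal R(\hat\mu_0)\le Cn^{-2s/(2s+p)}$.

Under the conditions of (ii), $G(x,\mu(u))=F(u)$. For $h\le h_0$ and $u\in\mathbb S$, Lemma 5.4 gives

$$|\hat\mu_h(u)-\mu(u)|\le C\{h^s+|\hat F(u)-F(u)|\}+\lambda_a(x,\mu(u)).$$

Since $\partial_z\mu\ge1/L$, we have $\int\lambda_a^2(x,\mu(x,z))\,dz\le L\int\lambda_a^2(x,\theta)\,d\theta$. Thus (18) and Lemmas 5.2(iii) and 5.3 give

$$\mathcal R(\hat\mu_h)\le C\{h^{2s}+R_m(h)\}.$$

For $h>h_0$, this bound follows from $|\hat\mu_h|\le M$.

**Step 2: Selection.** Condition on the candidates, and denote them by $\hat\mu^{(j)}$. Let $d_j=\int_{\mathbb S}(\hat\mu^{(j)}-\mu)^2f_U$. Let $W_j$ be the held-out average of

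$$1_{\mathbb S}(U)\big[\{Y-\hat\mu^{(j)}(U)\}^2-\{Y-\mu(U)\}^2\big].$$

It has mean $d_j$ and variance at most $Cd_j/n$. The selected index $\hat\jmath$ minimizes $W_j$, so for every $l$,

$$d_{\hat\jmath}\le2W_l+\sum_j(d_j-2W_j)_+\le2W_l+\sum_{j:d_j>0}(d_j-W_j)^2/d_j.$$

There are $O(\log n)$ candidates, so $Ed_{\hat\jmath}\le2\min_lEd_l+C\log n/n$. The last term is $O(n^{-2s/(2s+q)})$. Since $1/L\le f_U\le L$, parts (i) and (ii) follow.

For the final assertion, combine (i) with (ii) and (10), taking $h\in\mathcal H$ within a factor two of $\max\{n^{-1/(2s+q)},m^{-1/(2s+q+2\nu-1)}\}$. □

### 4.4 Proof of Theorem 3.2

We use Assouad's lemma [17, Theorem 2.12] in the following form. Consider populations indexed by $\varsigma\in\{0,1\}^N$, and call two indices neighbors if they differ in one coordinate. Let $S_1,\dots,S_N\subset\mathbb S$ be disjoint. Suppose that $\mu_\varsigma$ depends on $S_\ell$ only through $\varsigma_\ell$, and that its two versions are at squared $L^2(S_\ell)$ distance at least $\delta$. If the laws of the whole data under neighbors have squared Hellinger distance $H^2\le1$, then every estimator has maximum risk at least $N\delta/64$.

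Recall that $H^2$ is subadditive over independent observations and is bounded by the $\chi^2$ divergence. Finite Fisher information gives $H^2\{f(\cdot-w),f\}\le Cw^2$. Below, $a>0$ is a small constant and $\beta\in C_c^\infty((0,1)^q)$ is nonzero.

**Step 1: The minimum in $\varrho_{n,m}$.** Let $\alpha=1/(d+1)$ and take a nonzero $\chi\in C_c^\infty((1-\alpha,1))$. Then $\psi=\Delta_\alpha^d\chi$ is nonzero, is supported in $(0,1)$, and has integral zero. Place $N\asymp h^{-p}$ disjoint cubes $S_\ell=(x_\ell,v_\ell)+(0,h)^p$ in $\mathbb S$, and put

$$P_\varsigma(x,v)=ah^s\sum_\ell\varsigma_\ell\,\beta\Big(\frac{x-x_\ell}h\Big)\psi\Big(\frac{v-v_\ell}h\Big).\tag{15}$$

Its derivatives up to order $s$ are $O(a)$. Let $U$ be uniform, and let $\mu_\varsigma(x,\cdot)$ be the inverse of $v\mapsto v+P_\varsigma(x,v)$. These populations lie in $\mathcal P(f)$ for small $a$ and large $L$.

Each cube is mapped onto itself. The substitution $z=v+P_\varsigma(x,v)$ shows that the two versions of $\mu_\varsigma$ on a cube are at squared distance of order $a^2h^{2s+p}$. One internal observation therefore contributes $O(a^2h^{2s+p})$ to $H^2$.

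Given $X=x$, the variable $\mu_\varsigma(U)$ has density $1+\partial_vP_\varsigma(x,v)$ on $[0,1]$. For neighbors differing at $\ell$, the conditional densities of $Y$ given $X=x$ therefore differ, up to sign, by

$$ah^s\beta\Big(\frac{x-x_\ell}h\Big)\int\chi'(w)\,(\Delta_{\alpha h}^df)(y-v_\ell-hw)\,dw.$$

Each conditional density is a mixture of the $f(y-v)$ with $v\in[0,1]$. It is thus at least $\underline f(y-v_\ell-hw)$ for every $w\in[0,1]$. By the Cauchy–Schwarz inequality and (11), one external observation contributes $O(a^2h^{2s+q+2\nu-1})$.

Take $h$ to be a small constant times $\min\{n^{-1/(2s+p)},m^{-1/(2s+q+2\nu-1)}\}$. Then $H^2\le1$, and the risk is at least a constant times $h^{2s}$.

**Step 2: The term $n^{-2s/(2s+q)}$.** Place $N\asymp h^{-q}$ disjoint cubes $x_\ell+(0,h)^q$ in $[\eta_0,1-\eta_0]^q$, and let $S_\ell$ be their products with $[\eta_0,1-\eta_0]$. Put

$$\mu_\varsigma(x,z)=z+ah^sz(1-z)\sum_\ell\varsigma_\ell\,\beta\Big(\frac{x-x_\ell}h\Big),\qquad f_U=\partial_z\mu_\varsigma.$$

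These populations lie in $\mathcal P(f)$. Under each of them, $(X,\mu_\varsigma(U))$ is uniform on $[0,1]^p$, so the external data have the same law. The separation is of order $a^2h^{2s+q}$. The changes in $f_U$ and in $\mu$ each contribute $O(na^2h^{2s+q})$ to $H^2$. Taking $h$ to be a small constant times $n^{-1/(2s+q)}$ gives the bound.

**Step 3: An error density for $\nu>3/2$.** Let $f$ be the equal mixture of $(2/\pi)(1+y^2)^{-2}$ and the density of the difference of two independent Gamma$(\nu/2,1)$ variables. It has mean zero and finite variance, and

$$\phi(t)=\tfrac12(1+|t|)e^{-|t|}+\tfrac12(1+t^2)^{-\nu/2}.$$

So (9) holds for large $L$. Also $\phi\in C^2$, $|\phi^{(j)}(t)|\le C(1+|t|)^{-\nu}$ for $j\le2$, and $\underline f(y)\ge C^{-1}(1+y^2)^{-2}$. By Plancherel's identity, a function $g$ with Fourier transform $g^*$ satisfies

$$\int g^2/\underline f\le C\int\{|g^*|+|(g^*)''|\}^2.$$

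For $g=f'$, the expression in braces is $O((1+|t|)^{1-\nu})$, so the Fisher information is finite. For $g=\Delta_w^df$ with $d\ge\nu+2$, it is at most $C\min\{1,w(1+|t|)\}^d(1+|t|)^{-\nu}$. Integrating its square gives (11). □

### 4.5 Proof of Theorem 3.3

In each case $U$ is uniform, $h$ is a small constant times $n^{-1/(2s+p)}$, and $N\asymp h^{-p}$. We construct a family in which the law of $(Y,X)$ is constant, the separation has order $a^2h^{2s+p}$, and one internal observation contributes $O(a^2h^{2s+p})$ to $H^2$. Assouad's lemma then gives the result.

(a) Take disjoint cubes of side $h$ in $\mathbb S$, with centers $u_\ell$. Let $\chi$ be a nonzero smooth radial function supported in $\{|w|<1/2\}$. For $u$ in the $\ell$th cube, put $w=(u-u_\ell)/h$. Rotate the first two $Z$-coordinates about $u_\ell$ through the angle $\vartheta=\varsigma_\ell ah^{s-1}\chi(w)$, and leave points outside the cubes fixed.

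The angle is constant on each circle of rotation, so this map fixes $x$ and preserves Lebesgue measure in $z$. Let $\mu_\varsigma$ be the first $Z$-coordinate of the image. Then $(X,\mu_\varsigma(U))$ is uniform. On the $\ell$th cube,

$$\mu_\varsigma(u)=z^{(1)}+h\{w^{(1)}(\cos\vartheta-1)-w^{(2)}\sin\vartheta\},$$

where superscripts denote $Z$-coordinates. The added term has derivatives $O(a)$ up to order $s$, and its squared norm has order $\varsigma_\ell a^2h^{2s+p}$.

(b) Put $\rho=1/2-\eta_0$, and use (15) with cubes inside $[\eta_0,1-\eta_0]^q\times[\rho/2,\rho]$. For $0\le v\le1/2$, define

$$\mu_\varsigma(x,z)=v^2\quad\text{at }z=\tfrac12\pm v+P_\varsigma(x,v).$$

Both branches are monotone in $v$, and $\mu_\varsigma=(z-1/2)^2$ near $z=1/2$. So (B1) and (B3) hold. The set $\{z:\mu_\varsigma(x,z)\le v^2\}$ has length $2v$ for every $\varsigma$, so the law of $(Y,X)$ is constant. Let $S_\ell$ be the union of the two images of the $\ell$th cube under $(x,v)\mapsto(x,1/2\pm v)$. On it, $|\mu_\varsigma-(z-1/2)^2|=|v^2-(v\pm P_\varsigma)^2|\asymp|P_\varsigma|$, which gives the required orders.

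(c) With $P_\varsigma$ as in (15) and $f$ the Laplace density, let $Y$ have conditional density

$$f(y-z)+\tfrac32P_\varsigma(x,z)\,y\,1\{|y|\le1\}.$$

For small $a$, this is a density bounded below on $[-1,1]$, with bounded variance and mean $z+P_\varsigma(x,z)$. Since $\int P_\varsigma(x,z)\,dz=0$, the law of $(Y,X)$ is constant. The separation and the $\chi^2$ divergence of one internal observation both have order $a^2h^{2s+p}$. □

## 5 Some Lemmas

**Lemma 5.1.** *Under (B1) and (B2), there is an estimator $\tilde\mu$, based on $\lfloor n/2\rfloor$ internal observations, such that $|\tilde\mu|\le L$ and $P(\|\tilde\mu-\mu\|_\infty>C\delta_n)\le C/n$.*

*Proof.* We use the median device of [13], and may assume that $n$ is large. Partition $[0,1]^p$ into cubes of side $l\asymp\delta_n^{1/s}$, and divide the observations into $\lceil16\log n\rceil$ groups of equal size, discarding any remainder. For each group and each cube, fit a polynomial of degree $s-1$ by least squares, in coordinates rescaled to the cube.

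The expected number of points in one fit has order $l^{-2s}$. Divide the normal equations by this number. The Gram matrix then has a mean with eigenvalues bounded away from zero and infinity, and its entries have variance $O(l^{2s})$. The noise vector has mean zero and variance $O(l^{2s})$, and the Taylor remainder of $\mu$ is $O(l^s)$. By Chebyshev's inequality, the fit is within $Cl^s$ of $\mu$ on the whole cube with probability at least $3/4$.

Let $\tilde\mu$ be the pointwise median of the fits, truncated to $[-L,L]$. It fails on a cube only if at least half of the groups fail. By Hoeffding's inequality, this has probability at most $n^{-2}$. There are $O(n)$ cubes. □

**Lemma 5.2.** *Assume (B1) and (B2), and also (B4) in (i) and (ii). Let $x\in(0,1)^q$.*

*(i) In probability, $\hat\mu_K(x,\cdot)\to\mu(x,\cdot)$ uniformly on $[0,1]$, and $\partial_z\hat\mu_K(x,\cdot)\to\partial_z\mu(x,\cdot)$ uniformly on compact subsets of $(0,1)$.*

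*(ii) At distinct interior points $u_j$, the variables $\sqrt{nb^p}\{\hat\mu_K(u_j)-\mu(u_j)\}$ converge jointly to independent $\mathcal N(c^{1/2}A(u_j),V_K(u_j))$ variables.*

*(iii) If $h\ge n^{-1/(2s+q)}$ and $x$ is at distance more than $h$ from the boundary, then $E\sup_z|\hat F-F|(x,z)\le Ch^s$ and $\sup_zE(\hat F-F)^2(x,z)\le Ch^{2s}$.*

*Proof.* (i) Write $\hat\mu_K=\hat a/\hat f$, where $\hat f(u)=n^{-1}\sum_i\kappa_b(u-U_i)$. Let $S(z)$ be $\hat a(x,z)$ or $\hat f(x,z)$ minus its mean. Then $E\{S^{(j)}(z)\}^2\le C/(nb^{p+2j})$ for $j=0,1,2$. The inequality $\sup g^2\le\int_0^1(g^2+2|gg'|)$, applied to $S$ and $S'$, gives

$$E\sup_z(S^2+S'^2)\le C/(nb^{p+3})\to0.$$

A density with mean zero gives positive mass to both half-spaces determined by the last coordinate. Hence $E\hat f(x,\cdot)$ is bounded away from zero on $[0,1]$ for small $b$. Also, $E\hat a-\mu E\hat f=O(b)$ uniformly. This proves the first claim.

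On compact subsets of $(0,1)$, the functions $E\hat f$, $E\hat a$ and their $z$-derivatives converge uniformly to $f_U$, $\mu f_U$ and their $z$-derivatives. For the derivatives, integrate by parts; the boundary terms tend to zero by the decay of $\kappa$. The quotient rule proves the second claim.

(ii) We have $\hat f(u_j)\to f_U(u_j)$ in probability, and

$$\hat f(u_j)\{\hat\mu_K(u_j)-\mu(u_j)\}=\frac1n\sum_i\kappa_b(u_j-U_i)\{\mu(U_i)-\mu(u_j)\}+\frac1n\sum_i\kappa_b(u_j-U_i)\epsilon_i.$$

The first term has mean $b^2f_U(u_j)A(u_j)+o(b^2)$ and variance $O(b^2/(nb^p))$. After scaling by $\sqrt{nb^p}$, the second terms have variances tending to $\sigma^2f_U(u_j)\int\kappa^2$ and covariances tending to zero. Their weights are independent of the errors and uniformly $O((nb^p)^{-1/2})$, so Lindeberg's condition holds.

(iii) Taylor expansion in $x$ gives a bias $O(h^s)$, uniformly in $z$. The variance is at most $C/(nh^q)\le Ch^{2s}$. For the supremum, symmetrize, order the observations by $Z_i$, and apply Doob's inequality. This gives $E\sup_z|\hat F-E\hat F|\le4\{E\omega_h^2(x-X)/n\}^{1/2}\le Ch^s$. □

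**Lemma 5.3.** *Assume (B1), (B2) and $n^{-1/(2s+q)}\le h\le1$. For the estimator (3),*

$$E\int_{\mathbb R^q}\int_{-M}^MD^2(x,v)\,dv\,dx\le C\{h^{2s}+R_m(h)+\delta_n^4h^{-3}\}.$$

*The last term can be omitted if $\partial_z\mu\ge1/L$.*

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(\mathbb R^q)$. The expression in braces in (4) equals $g+g'$, where $g$ is the inverse Fourier transform of $k(ht)\Xi(t,x)/(1-\mathrm it)$. Its integral from $w$ to $v$ is $\int_w^vg+g(v)-g(w)$. Averaging over $w$ and using Plancherel's identity, we obtain

$$\int\!\!\int_{-M}^M(\mathcal I\Xi)^2\,dv\,dx\le C\int\frac{k(ht)^2}{1+t^2}\|\Xi(t,\cdot)\|^2dt.\tag{16}$$

Let $E'$ be the expectation given $\tilde\mu$ and the external sample. Let $\Pi_t$ be the orthogonal projection onto the span of $\hat\Psi(t,\cdot)$, and put $\mathcal B=E'\tilde\Phi-\Phi$. Then

$$\hat\Phi-\Phi=(\Pi_t\Phi-\Phi)+\Pi_t(\tilde\Phi-E'\tilde\Phi)+\Pi_t\mathcal B.$$

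We bound the contribution of each term to (16).

*The external error.* By Young's inequality, $\|\Pi_t\Phi-\Phi\|\le\|\Phi\|\le C$. If $\phi(t)\ne0$, then $\hat\Psi/\phi(t)$ lies in the range of $\Pi_t$. Hence, by (1),

$$E\|\Pi_t\Phi-\Phi\|^2\le\frac{E\|\hat\Psi-\phi(t)\Phi\|^2}{|\phi(t)|^2}\le\frac C{mh^q|\phi(t)|^2}.$$

The contribution is at most $CR_m(h)$.

*The internal variance.* We may assume $\Pi_t\neq0$. Let $e$ be a unit vector in its range, and put $\tilde e(x')=\int\omega_h(x-x')\overline{e(x)}\,dx$. Then $\|\tilde e\|\le\int|\omega|$. The inner product of $\tilde\Phi$ with $e$ is an average of the conditionally independent variables

$$\tilde e(X_i)e^{\mathrm it\tilde\mu(U_i)}\big[1+\mathrm it\{Y_i-\tilde\mu(U_i)\}\big].$$

Each has second moment at most $C(1+t^2)$, since the density of $X$ is bounded. The contribution is at most $C/(nh)\le Ch^{2s}$.

*The internal bias.* Put $\zeta=\mu-\tilde\mu$. Always $\|\Pi_t\mathcal B\|^2\le\|\mathcal B\|^2\le C(1+t^2)$. So the exceptional event of Lemma 5.1 contributes at most $C/(nh)$.

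Outside that event, $|\zeta|\le C\delta_n$. Since $2s(2s+q)>(s+1)(2s+p)$, we have

$$\delta_n^2\le Ch^{s+1},\tag{17}$$

and in particular $|\zeta|\le Ch$. For a new observation $U$, Taylor's formula gives

$$\mathcal B(t,x)=t^2E'\Big[\omega_h(x-X)\zeta^2(U)\int_0^1(1-r)e^{\mathrm it\{\tilde\mu(U)+r\zeta(U)\}}dr\Big].$$

Let $K$ be the inverse Fourier transform of $k$, which is a Schwartz function, and let $K_h=h^{-1}K(\cdot/h)$. Up to a constant of modulus one, $k(ht)\mathcal B(t,x)/t$ is the Fourier transform in $y$ of

$$E'\Big[\omega_h(x-X)\zeta^2(U)\int_0^1(1-r)(K_h)'\{y-\tilde\mu(U)-r\zeta(U)\}\,dr\Big].$$

Because $|\zeta|\le Ch$, this function is bounded in absolute value by $C\delta_n^2h^{-1}\Gamma(x,y)$, where

$$\Gamma(x,y)=E\big[|\omega_h(x-X)|\,h^{-1}\{1+|y-\mu(U)|/h\}^{-2}\big].$$

We have $\iint\Gamma\le C$ and $\sup\Gamma\le C/h$. By Plancherel's identity and $(1+t^2)^{-1}\le t^{-2}$, the contribution is at most $C\delta_n^4h^{-2}\iint\Gamma^2\le C\delta_n^4h^{-3}$.

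If $\partial_z\mu\ge1/L$, then $(X,\mu(U))$ has a density bounded by $L^2$, so $\sup\Gamma\le C$. The contribution is then at most $C\delta_n^4h^{-2}\le Ch^{2s}$, by (17). □

**Lemma 5.4.** *For every $x$ and $a>0$,*

$$\int\lambda_a^2(x,\theta)\,d\theta\le16a^{-2}\int_{-M}^MD^2(x,v)\,dv.\tag{18}$$

*Assume (B1), and let $u=(x,z)$ be regular with $\theta=\mu(u)$. There are positive $a,\eta,h_0,C$ such that, for $h\le h_0$, $|\theta'-\theta|\le\eta$ and all $\tau$,*

$$|\hat Q(x,\tau)-\theta'|\le C\{h^s+|\tau-G(x,\theta')|\}+\lambda_a(x,\theta').\tag{19}$$

*If $\partial_z\mu\ge1/L$ and $u\in\mathbb S$, these constants depend only on $s,p,L,\eta_0$ and the kernels.*

*Proof.* Let $r(v)=|D(x,v)|/a$ and $I_v=[v-r(v),v+r(v)]$. The left side of (18) equals the integral of $\mathrm{Leb}(I_v\cap I_{v'})$ over $[-M,M]^2$. If $r(v')\le r(v)$, the intersection has length at most $2r(v)$, and it is empty unless $|v-v'|\le2r(v)$. By symmetry, the integral is at most $16\int r^2$. This proves (18).

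For (19), apply the implicit function theorem. For some $\eta\in(0,1]$, on the set $|x'-x|\le3\eta$, $|v-\theta|\le3\eta$, the equation $\mu(x',\cdot)=v$ has exactly $J$ roots $z_j(x',v)$, each of class $C^s$. There, $G(x',v)$ is a signed sum of the $F(x',z_j(x',v))$, possibly with $F(x',1)$ added. So $G$ is $C^s$ on this set, and

$$\partial_vG=\sum_j\frac{f_U}{|\partial_z\mu|}(x',z_j)\ge L^{-2}.$$

From (4) and the definition of $\Phi$,

$$\bar G(x,v)=G_h(x,v)-\int_{-M-1}^{-M}G_h(x,w)\,dw,\qquad G_h(x,v)=\iint\omega(x')K(r)G(x-hx',v-hr)\,dx'dr.$$

The subtracted term is $O(h^s)$, because $G(\cdot,v)=0$ for $v<-L$ and $K$ decays rapidly. The kernel $K$ integrates to one, and all its moments of positive order vanish. A Taylor expansion therefore gives $|\bar G(x,v)-G(x,v)|\le Ch^s$ for $|v-\theta|\le2\eta$.

All level sets of $\mu(x,\cdot)$ are null, so $G$ is jointly continuous at each point of $\{x\}\times\mathbb R$. By compactness, $\sup_{|v|\le M}|\bar G(x,v)-G(x,v)|\to0$ as $h\to0$. For $|v-\theta|>2\eta$, monotonicity of $G(x,\cdot)$ gives $|G(x,v)-G(x,\theta')|\ge\eta L^{-2}$. Combining the two ranges, there is $a>0$ such that, for small $h$ and all $|v|\le M$,

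$$\mathrm{sign}(v-\theta')\{\bar G(x,v)-G(x,\theta')\}\ge2a|v-\theta'|-Ch^s.\tag{20}$$

Now

$$\hat Q(x,\tau)-\theta'=\int_{\theta'}^M1\{\hat G(x,v)<\tau\}\,dv-\int_{-M}^{\theta'}1\{\hat G(x,v)\ge\tau\}\,dv.$$

By (20), every $v$ counted in either integral satisfies

$$2a|v-\theta'|\le Ch^s+|\tau-G(x,\theta')|+|D(x,v)|.$$

Such a $v$ is either counted in $\lambda_a(x,\theta')$ or lies within $\{Ch^s+|\tau-G(x,\theta')|\}/a$ of $\theta'$. This proves (19).

Finally, let $\partial_z\mu\ge1/L$ and $u\in\mathbb S$. Then $J=1$, and $\theta$ is at least $\eta_0/L$ from $\mu(x,0)$ and $\mu(x,1)$. The derivatives of $z_1(x',v)$ up to order $s$ are bounded in terms of $s,p,L$, and $G$ is Lipschitz on $[0,1]^q\times\mathbb R$ with a constant depending only on $p$ and $L$. All the constants above are therefore uniform. □
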